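# Non-Additive Incidental Parameter Bias in Frontier Panel Models with Large $N$, $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth panel models with individual and time effects, the leading bias of the fixed effects estimator is the sum of one term from each set of effects. We show that the two biases need not add. In a frontier model with exponential errors and $N/T\to\kappa^2$, the scale estimator has relative bias $-b(\kappa)/\sqrt{NT}$. Additivity would give $b(\kappa)=\kappa+1/\kappa$. Instead $b(1)=\pi^2/6$, and $b$ is non-differentiable wherever $\kappa^2$ is rational. We characterize the split panel jackknives that remove this bias. The slope estimator is asymptotically normal and correctly centered. It converges at the rate $(NT)^{3/4}$, which no estimator can improve.

## 1 Introduction

Estimating individual and time effects biases the estimators of the other parameters of a nonlinear panel model. Fernández-Val and Weidner (2016), henceforth FW, show that the leading bias is $B/T+D/N$, with one term for each set of effects. Both of their corrections rely on this sum. They single out two assumptions as essential: the effects enter as $\alpha_i+\gamma_t$, and the log-likelihood is concave. We ask whether the two biases must add in every model with these features.

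The answer is no. FW illustrate their theory with a two-way Neyman and Scott (1948) model with normal errors. We replace these by exponential errors and add regressors, which gives a frontier model. The effects remain additive and the log-likelihood remains concave, but the density jumps at the frontier. Each set of effects alone produces exactly the same relative bias in the scale as in the normal model. When both are present we obtain three results.

First, the bias of the scale estimator is governed by a function $b$ of the shape of the panel. This function is locally Lipschitz but non-differentiable at every rational value of $N/T$. No formula that is smooth in $N/T$ describes it on any interval.

Second, the jackknife of FW, which splits one dimension at a time, is invalid. A split panel jackknife works for all shapes if and only if the biases cancel within each class of subpanels of the same shape.

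Third, the slope estimator is asymptotically normal with no bias, at the optimal rate $(NT)^{3/4}$. In square panels its asymptotic variance is $4\sigma^2W^{-1}$, where $W$ is the second moment matrix of the demeaned regressors.

**Literature review.** Hahn and Newey (2004) and Dhaene and Jochmans (2015) develop corrections for individual effects. The two-term bias of FW persists under interactive effects (Chen, Fernández-Val and Weidner, 2021), and Higgins (2026) builds general jackknife procedures on expansions of this type. The closest work on nonsmooth objectives is Chiang, Galvao, Wei and Wu (2026), who also use linear programming duality. They study two-way quantile regression at a fixed quantile and again find $B/T+D/N$. Our estimator corresponds to quantile zero, which their theory excludes.

The frontier estimator goes back to Aigner and Chu (1968). Without incidental parameters, boundary parameters are estimated at the rate of the sample size and have non-normal limits (Smith, 1994; Hirano and Porter, 2003; Chernozhukov and Hong, 2004).

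With both effects, the profile likelihood is a random transportation problem. For $N=T$ this is the random assignment problem, and the constant $\pi^2/6$ is due to Aldous (2001). Linusson and Wästlund (2004) and Nair, Prabhakar and Sharma (2005) give the exact mean, and Wästlund (2010) covers integer ratios. To our knowledge, the singularities at all rational ratios and the three statistical results are new.

**Outline of the paper.** Section 2 defines the estimators and Section 3 discusses them informally. Section 4 states the theorems and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Estimators

### 2.1 Model

For $i\le N$ and $t\le T$, let
$$Y_{it}=X_{it}'\beta^0+\alpha_i^0+\gamma_t^0+U_{it},\tag{2.1}$$
where the $U_{it}$ are independent exponential variables with mean $\sigma^0$. In a cost frontier, $Y_{it}$ is log cost and $\sigma^0$ is mean inefficiency.

An observation with residual $u$ has log-likelihood $-\log\sigma-u/\sigma$ if $u\ge0$, and $-\infty$ otherwise. This is concave in $(1,\beta,\alpha,\gamma)/\sigma$.

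### 2.2 Fixed effects estimators

The maximum likelihood estimator $(\widehat\beta,\widehat\alpha,\widehat\gamma)$ minimizes the average residual subject to all residuals being nonnegative. The minimum value is $\widehat\sigma$. Our results hold for any choice of minimizer.

To concentrate out the effects, put $n=\sqrt{NT}$ and define
$$\Pi=\Big\{x\in\mathbb R_+^{N\times T}:\ \sum_t x_{it}=\frac nN,\ \sum_i x_{it}=\frac nT\Big\},\qquad C(y)=\min_{x\in\Pi}\sum_{i,t}x_{it}y_{it}.$$
We call the elements of $\Pi$ plans. By linear programming duality, $C(y)/n$ is the largest value of $\bar\alpha+\bar\gamma$ subject to $\alpha_i+\gamma_t\le y_{it}$.

Let $\tilde X_{it}=X_{it}-\bar X_{i\cdot}-\bar X_{\cdot t}+\bar X_{\cdot\cdot}$. Let $\xi_{it}=nU_{it}/\sigma^0$, which is exponential with mean $n$. Since $\bar y-C(y)/n$ is unchanged when effects are added to $y$,
$$\widehat\sigma=\bar U-\frac{\sigma^0}{n^2}\Big[C(\xi)+\max_hQ(h)\Big],\qquad Q(h)=C\big(\xi-\tilde Xh/\sqrt n\big)-C(\xi).\tag{2.2}$$
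Here $\tilde Xh$ is the array $(\tilde X_{it}'h)$. The maximum is attained at $\widehat h=n^{3/2}(\widehat\beta-\beta^0)/\sigma^0$.

Let $x^*$ be the optimal plan for $\xi$, which is almost surely unique. Our results involve three constants:
$$b_{NT}=\frac{\mathbb E\,C(\xi)}n,\qquad V_{NT}=\frac1n\,\mathbb E\sum_{i,t}(x^*_{it})^2,\qquad H_{NT}=\mathbb E[x^*_{11}\mid\xi_{11}=0].$$
They depend only on $N$ and $T$, so they can be simulated without any data.

## 3 Incidental parameter problem and bias corrections

### 3.1 Incidental parameter problem

This section is heuristic. In a smooth model, $\widehat\alpha_i$ averages over all $T$ periods, so the errors in the $\widehat\gamma_t$ nearly cancel. This is why FW can approximate the inverse Hessian by a diagonal matrix, and why the biases add. In model (2.1), $\widehat\alpha_i$ depends on the few observations nearest the frontier. The errors in the corresponding $\widehat\gamma_t$ do not cancel.

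Rational shapes are special. If $N/T=p/q$, then $p$ individuals and $q$ periods carry equal mass in $\Pi$. A positive fraction of the effects lies in isolated groups of this size. Within such a group one can raise the $\alpha_i$ and lower the $\gamma_t$ without changing the likelihood. A small increase in $N/T$ rewards a shift in one direction, and a small decrease rewards the opposite shift. This produces a kink.

### 3.2 Illustrative example

Suppose there are no regressors. With individual effects only, $\mathbb E\widehat\sigma=\sigma^0(1-1/T)$. With time effects only, $\mathbb E\widehat\sigma=\sigma^0(1-1/N)$. With both effects and $N=T$, equation (2.2) and the exact mean of the assignment problem give
$$\mathbb E\widehat\sigma=\sigma^0\Big(1-\frac1N\sum_{k=1}^N\frac1{k^2}\Big).$$
Table 1 is computed from this formula. In it, $\widetilde\sigma_{N/2,T/2}$ averages the estimators from the four quarters of the panel. The additive correction overshoots, and its scaled error grows with the sample size.

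**Table 1.** Exact relative bias times $\sqrt{NT}$, for $N=T$

| Estimator | $N=10$ | $N=20$ | $N=50$ | Limit |
|---|---|---|---|---|
| Variance estimator, normal errors | −1.90 | −1.95 | −1.98 | −2 |
| $\widehat\sigma$ | −1.55 | −1.60 | −1.63 | −1.64 |
| $\widehat\sigma(1+1/T+1/N)$ | .14 | .24 | .31 | .36 |
| $2\widehat\sigma-\widetilde\sigma_{N/2,T/2}$ | −.17 | −.09 | −.04 | 0 |

## 4 Asymptotic Theory

**Assumption 4.1 (Frontier panel).**

(i) Asymptotics: $N,T\to\infty$ with $N/T\to\kappa^2\in(0,\infty)$.

(ii) Model: equation (2.1) holds, with nonrandom regressors and effects.

(iii) Regressors: the $\tilde X_{it}$ are uniformly bounded, and $(NT)^{-1}\sum_{i,t}\tilde X_{it}\tilde X_{it}'\to W>0$.

**Remark 1.** Strictly exogenous random regressors are covered by conditioning. The effects are unrestricted, and the regressors need not be stationary.

### 4.1 Asymptotic distribution of the scale

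**Theorem 4.1 (Asymptotic distribution of $\widehat\sigma$).** Under Assumption 4.1, $b_{NT}$ converges to a limit $b(\kappa)$ that depends only on $\kappa$, and
$$\sqrt{NT}\,(\widehat\sigma/\sigma^0-1)\to_d\mathcal N(-b(\kappa),1).$$

(i) The function $b$ is locally Lipschitz, and
$$b(\kappa)=b(1/\kappa),\qquad \max(\kappa,1/\kappa)\le b(\kappa)\le\kappa+1/\kappa,\qquad b(1)=\pi^2/6.$$

(ii) The function $b$ is not differentiable at any $\kappa$ for which $\kappa^2$ is rational.

**Remark 2.** By part (ii), $b$ is not of the form $\kappa B+\kappa^{-1}D$ on any interval. More generally, any differentiable function of $\kappa$ differs from $b$ on an open dense set.

### 4.2 Asymptotic distribution of the slope

**Theorem 4.2 (Asymptotic distribution of $\widehat\beta$).** Under Assumption 4.1, $V_{NT}$ and $H_{NT}$ are bounded away from zero and infinity, and
$$\frac{H_{NT}}{\sqrt{V_{NT}}}\,(NT)^{3/4}(\widehat\beta-\beta^0)\to_d\mathcal N\big(0,(\sigma^0)^2W^{-1}\big).$$
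If $N=T$, then $V_{NT}=1$ and $H_{NT}\to1/2$, so that
$$N^{3/2}(\widehat\beta-\beta^0)\to_d\mathcal N\big(0,4(\sigma^0)^2W^{-1}\big).$$
These conclusions also hold for any i.i.d. errors $U_{it}\ge0$ that have a density $f$ near zero with $f(u)=1/\sigma^0+O(u)$ as $u\downarrow0$.

**Theorem 4.3 (Optimality of the rate).** Under Assumption 4.1, for every estimator $\check\beta$ and every $m<\infty$,
$$\liminf_{N,T\to\infty}\ \sup_{\beta^0,\alpha^0,\gamma^0}\Pr\big((NT)^{3/4}\|\check\beta-\beta^0\|>m\big)>0,$$
even if $\sigma^0$ is known.

**Remark 3.** For the slope, the incidental parameters cost a factor $(NT)^{1/4}$ relative to the usual boundary rate, but they make the limit normal. Under Assumption 4.1, Wald intervals follow on replacing $\sigma^0$ and $W$ by $\widehat\sigma$ and the sample second moment.

### 4.3 Bias corrected estimators

Divide the individuals into $r$ equal groups and the periods into $s$ equal blocks. Let $\widetilde\sigma_{N/r,T/s}$ be the average of the $rs$ subpanel estimators. A split panel jackknife is a fixed finite combination
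$$\widetilde\sigma^J=\sum_jw_j\,\widetilde\sigma_{N/r_j,T/s_j},\qquad\sum_jw_j=1.$$
Call an estimator $\widetilde\sigma$ *centered* if $\sqrt{NT}(\widetilde\sigma/\sigma^0-1)\to_d\mathcal N(0,1)$.

**Theorem 4.4 (Bias corrections).** Let Assumption 4.1 hold in the panel and in each subpanel.

(i) The analytical correction $\widehat\sigma/(1-b_{NT}/\sqrt{NT})$ is centered.

(ii) The jackknife $\widetilde\sigma^J$ is centered for all $\kappa$ if and only if
$$\sum_{j:\,s_j/r_j=\theta}w_j\sqrt{r_js_j}=0\quad\text{for every }\theta.$$
In particular, $2\widehat\sigma-\widetilde\sigma_{N/2,T/2}$ is centered.

(iii) The jackknife $3\widehat\sigma-\widetilde\sigma_{N,T/2}-\widetilde\sigma_{N/2,T}$ is not centered at $\kappa=1$. Its standardized limit has mean at least
$$2\sum_{k\ge2}\frac1{k^2}\sum_{j=2}^k\frac{k!}{(k-j)!\,(2k)^j}\approx0.29.$$

**Remark 4.** The simultaneous split in part (ii) is one of the variants in Cruz-Gonzalez, Fernández-Val and Weidner (2017). In smooth homogeneous panels it is first-order equivalent to the jackknife in part (iii).

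## 5 Concluding remarks

Additive effects and a concave likelihood do not suffice for an additive bias. At a frontier the two sets of effects interact at first order. A jackknife that is to work for every shape must then compare panels of the same shape.

Our results require identically distributed errors and strictly exogenous regressors. We show that $\widehat\beta$ has the best rate, but do not claim that it has the smallest variance.

# Appendix

## A Notation and Known Results

We treat arrays as vectors, with inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. Individuals are rows, periods are columns, and $e=(i,t)$ is a cell. An array is *additive* if it has the form $(\alpha_i+\gamma_t)$, and *doubly centered* if its row and column sums vanish. We write $\tilde y$ for the doubly centered part of $y$.

The constant $K$ does not depend on $N,T$ and may change between uses. Every $x\in\Pi$ has entries at most $K$, so $\|x\|^2\le Kn$. Eliminating $\alpha$ from the dual problem gives
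$$C(y)=\max_\gamma L(y,\gamma),\qquad L(y,\gamma)=\frac nN\sum_i\min_t(y_{it}-\gamma_t)+\frac nT\sum_t\gamma_t.\tag{A.1}$$

We use the following results, in which $K_0$ is a universal constant.

**(R1)** (Aldous, 2001, Theorems 1 and 2.) For $N=T$, $b_{NT}\to\pi^2/6$. The cost $\xi_{1t}$ of the cell assigned to row 1 converges in law to the density $e^{-u}(e^{-u}-1+u)/(1-e^{-u})^2$. This density tends to $1/2$ as $u\downarrow0$.

**(R2)** (Dyer, Frieze and McDiarmid, 1986.) Consider a linear program in $x\ge0$ with $m$ equality constraints and independent exponential costs $c_j$. For any fixed feasible $\hat x$, the expected minimum is at most the sum of the $m$ largest values of $\hat x_j\mathbb Ec_j$.

**(R3)** (The urn formula for bipartite flows; Wästlund, 2010; see also Hessler and Wästlund, 2010.) For $N=2T$, $\mathbb EC(\xi)=\sum_{k=1}^{2T}\mathbb E[y_k]/k$. Here $y_1<\dots<y_{2T}$ are the pooled first two arrival times of $T$ independent unit-rate Poisson processes. We use this only for Theorem 4.4(iii).

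**(R4)** Let $\pi$ be a uniform permutation of $N$ objects and let $f=f(\pi)$.

- (a) If every transposition changes $f$ by at most $c$, then $\Pr(|f-\mathbb Ef|>u)\le2\exp\{-u^2/(K_0Nc^2)\}$ (Maurey, 1979).
- (b) $\operatorname{Var}f\le N^{-1}\sum_{i<j}\mathbb E(f-f^{ij})_+^2$, where $f^{ij}$ is the value after transposing $i$ and $j$. This is the spectral gap of Diaconis and Shahshahani (1981).
- (c) Let $a$ be a doubly centered $N\times N$ array and $v=\|a\|^2/(N-1)$. The Kolmogorov distance between $\sum_ia_{i\pi(i)}/\sqrt v$ and $\mathcal N(0,1)$ is at most $K_0\sum|a_{ij}|^3/(Nv^{3/2})$ (Bolthausen, 1984).

**(R5)** (Hjort and Pollard, 1993.) Let concave random functions satisfy $Q(h)=-h'\mathcal S-h'\Omega h/2+o_P(1)$ for each $h$, with $\mathcal S=O_P(1)$ and $\Omega>0$. Then the expansion is uniform on compact sets, and every maximizer equals $-\Omega^{-1}\mathcal S+o_P(1)$.

Finally, let $\ell\le n$ and let $G$ have local Lipschitz constant $|\nabla G|$. Then
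$$\operatorname{Var}G(\xi\wedge\ell)\le3\ell^2\,\mathbb E|\nabla G|^2(\xi\wedge\ell).\tag{A.2}$$
Indeed, for one coordinate, $\mathbb E\{g(\xi_e\wedge\ell)-g(\ell)\}^2\le(\ell^2/n)\int_0^\ell g'^2$, and the density is at least $1/(3n)$ on $[0,\ell]$. The Efron–Stein inequality gives (A.2).

## B Asymptotic Expansion of the Profile Objective

The function $Q$ is piecewise linear, so we cannot use a Taylor expansion. We approximate $x^*$ by a smoother plan at $h=0$, and transfer the approximation to other $h$ by contiguity. This follows the classical approach to rank statistics (Jurečková, 1969).

### B.1 Preliminary lemmas

The first lemma uses an expansion argument of the kind that Talagrand (1995) applied to the assignment problem.

**Lemma B.1 (Size of the dual solution).** There is an event $\mathcal E$, invariant under row and column permutations, with $\Pr(\mathcal E^c)\le Kn^{-20}$, on which the following hold for some $\ell=K\log^2n$ and all $y$ with $\|y-\xi\|_\infty\le1$.

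(i) Every dual solution for $y$ can be normalized so that $\|\alpha\|^2+\|\gamma\|^2\le Kn$.

(ii) Optimal plans for $y$ vanish on the cells with $\xi_e\ge\ell$. They remain optimal if the costs of those cells are replaced by any values of at least $\ell-1$.

(iii) Each row and column has at most $K\ell$ cells with $\xi_e<\ell$.

Moreover, $\xi$ has a dual solution with $\mathbb E(\|\alpha\|^2+\|\gamma\|^2)\le Kn$.

*Proof.* Consider a set $R$ containing a fraction $r>0$ of the rows, and a set $S$ containing a fraction at least $\max(1/2,1-2r)$ of the columns. For given $r$ there are at most $\exp\{Knr\log(2/r)\}$ such pairs. Each satisfies
$$\min_{R\times S}\xi\le K_1\log(2/r)\tag{B.1}$$
except with probability $\exp\{-K_1nr\log(2/r)/2\}$. Also $nr\log(2/r)\ge(\log n)/K$.

Let $\mathcal E$ be the event that (B.1) holds for all such pairs, that it holds with rows and columns interchanged, and that (iii) holds. For large $K_1$, the union and Chernoff bounds give the stated probability.

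After adding one to all costs, we may assume $0\le y\le\xi+2$. Put $w_i=\alpha_i$ and $w_t=-\gamma_t$, normalized so that zero is a median of the $w_t$. Then $w_i-w_t\le\xi_{it}+2$ everywhere, and $w_i\ge w_t$ on the support of an optimal plan. Let $r(u)$ be the fraction of rows with $w_i>u$. Columns with $w_t>u$ receive all their mass from these rows, so their fraction is at most $r(u)$.

Suppose $u\ge0$, $r(u)\le2^{-j}$ and $r(u+\Delta)>2^{-j-1}$. Applying (B.1) to $R=\{w_i>u+\Delta\}$ and $S=\{w_t\le u\}$ gives $\Delta\le K(j+1)$. By induction, $r(Kj^2)\le2^{-j}$. At least half of the rows have $w_i\ge0$, so the lower tail is bounded in the same way, with rows and columns interchanged.

These tail bounds give (i) and $\max|w|\le K\log^2n$. Part (ii) follows by complementary slackness. Off $\mathcal E$, a normalized dual solution for $\xi$ is bounded by $K\max_e\xi_e$, which gives the last claim. ∎

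From now on, $A$ is a nonrandom doubly centered array with bounded entries, and $\tau^2=\|A\|^2/\{(N-1)(T-1)\}$. Let $A^\pi$ be obtained by permuting its rows and columns independently and uniformly. The law of $\xi$ is permutation invariant. Hence, whenever $A$ is paired with a permutation equivariant function of $\xi$, we may replace $A$ by $A^\pi$ and condition on $\xi$.

**Lemma B.2 (Permutation statistics).**

(i) $\mathbb E\langle A^\pi,z\rangle^2=\tau^2\|\tilde z\|^2$ for every array $z$.

(ii) $\mathbb E\exp\{\langle A^\pi,x\rangle^2/(Kn)\}\le2$ for every $x\in\Pi$.

(iii) $\langle A^\pi,x\rangle/(\tau\|x\|)\to_d\mathcal N(0,1)$, uniformly over $x\in\Pi$ with $\tau^2\|x\|^2\ge n/K$.

(iv) Let $P$ project orthogonally on the doubly centered arrays supported on a set with at most $d$ cells in each row and column. Then $\|PA^\pi\|^2$ has mean $\tau^2\operatorname{tr}P$ and variance at most $Kd\operatorname{tr}P$.

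*Proof.* (i) The moment $\mathbb EA^\pi_{it}A^\pi_{js}$ depends only on whether $i=j$ and whether $t=s$, and it sums to zero over each index. It therefore equals $\tau^2(\delta_{ij}-1/N)(\delta_{ts}-1/T)$.

(ii) Given the column permutation $\pi_2$, the statistic is $\sum_ia_{i\pi_1(i)}$, where $a_{ij}=\sum_tx_{it}A_{j\pi_2(t)}$. This array is bounded and doubly centered. Apply (R4a).

(iii) The conditional variance $v=\|a\|^2/(N-1)$ has mean $\tau^2(\|x\|^2-1)$ by (i). A transposition in $\pi_2$ changes $v$ by at most $K$, since two columns of $x$ have bounded total mass. Thus $v=\mathbb Ev+O_P(\sqrt n)$ by (R4a). Apply (R4c).

(iv) The mean follows from (i). By convexity and the Cauchy–Schwarz inequality, transposing two rows lowers $\|PA^\pi\|^2$ by at most $K\sqrt d$ times the norm of $PA^\pi$ on those rows. The same holds for columns. Apply (R4b) to each permutation and add. ∎

Write $\xi^s=\xi-sA/\sqrt n$.

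**Lemma B.3 (Contiguity).** Let $f(y)\in[0,1]$ depend only on $\tilde y$. If $\mathbb Ef(\xi)\le\epsilon\le1$, then
$$\mathbb Ef(\xi^s)\le\epsilon\exp\big\{K|s|\sqrt{\log(2/\epsilon)}\big\}.$$

*Proof.* Let $I(y)=\int\exp(\sum_ea_e/n)\,1\{a\le y\}\,da$, with the integral taken over additive arrays. On doubly centered arrays, $I$ is proportional to the density of $\tilde\xi$. The function $I$ is nondecreasing and permutation invariant, and $I(y+a)=I(y)\exp(\sum_ea_e/n)$ for additive $a$. It follows that $\log I$ is finite and Lipschitz, with gradient in $\Pi$ almost everywhere.

By Lemma B.2(ii), $\Delta=\langle A,\nabla\log I(\xi)\rangle/\sqrt n$ satisfies $\mathbb E\exp(\Delta^2/K)\le2$. Let $g(s)=\mathbb Ef(\xi^s)$, which is positive unless $f=0$ almost everywhere. Differentiating the density gives $g'(s)=\mathbb E[f(\xi^s)\Delta]$. Jensen's inequality, under the law with relative density $f(\xi^s)/g(s)$, gives $|g'|\le Kg\sqrt{\log(2/g)}$. Hence $\sqrt{\log(2/g)}$ is $K$-Lipschitz in $s$, which implies the claim. ∎

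For square assignments the next lemma is the essential uniqueness theorem of Aldous (2001). We need it for all shapes, and so include a proof.

**Lemma B.4 (Nearly optimal plans).** If $x=x(\xi)\in\Pi$ satisfies $\mathbb E\langle\xi,x-x^*\rangle=o(n)$, then $\mathbb E\|x-x^*\|_1=o(n)$.

*Proof.* *Step 1: a penalized dual.* Let $C_\mu(y)=\max_\gamma\{L(y,\gamma)-\mu\|\gamma\|^2/2\}$, with maximizer $\gamma_\mu(y)$. Evaluating the objective for $2\mu$ at $\gamma_\mu$ gives
$$L(y,\gamma_\mu(y))\ge2C_\mu(y)-C_{2\mu}(y).\tag{B.2}$$
By Lemma B.1, $d(\mu)=\mathbb E[C(\xi)-C_\mu(\xi)]/(\mu n)$ lies in $[0,K]$. Fix an integer $J$. By telescoping, some $\mu\in\{2^{-1},\dots,2^{-J}\}$ has $d(\mu)-d(2\mu)\le K/J$. For this $\mu$ and $s^2=\mu/J$,
$$\mathbb E[C-2C_\mu+C_{2\mu}](\xi)=2\mu n\{d(\mu)-d(2\mu)\}\le Ks^2n.\tag{B.3}$$

*Step 2: a random perturbation.* Let $Z$ be an independent array of i.i.d. uniform signs. As a function $g$ of one cost, $C_\mu$ is concave with $0\le g'\le K$. Hence $g(u)-\{g(u+s)+g(u-s)\}/2$ is nonnegative and has integral at most $Ks^2$. The density of each cost is at most $1/n$. Perturbing the $n^2$ costs one at a time gives
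$$0\le\mathbb EC_\mu(\xi)-\mathbb EC_\mu(\xi+sZ)\le Ks^2n,\tag{B.4}$$
and likewise for $2\mu$.

Put $u^\pm=\gamma_\mu(\xi\pm sZ)-\gamma_\mu(\xi)$. Since $L$ is jointly concave, comparison with the midpoint of the two perturbed maximizers gives
$$C_\mu(\xi)-\tfrac12\{C_\mu(\xi+sZ)+C_\mu(\xi-sZ)\}\ge\tfrac\mu4(\|u^+\|^2+\|u^-\|^2).$$
Thus $u=u^+$ satisfies $\mathbb E\|u\|_1\le Kn/\sqrt J$.

Define the reduced costs $r_{it}=y_{it}-\gamma_t-\min_{t'}(y_{it'}-\gamma_{t'})\ge0$ at $y=\xi$ and $\gamma=\gamma_\mu(y)$. Define $r'$ in the same way at $y=\xi+sZ$. The reduced cost of any plan is its cost minus $L(y,\gamma)$. The plans $x$ and $x^*$ are independent of $Z$, and $s^2\ge2^{-J}/J$. So (B.2)–(B.4) give, for large $n$,
$$\mathbb E\langle x+x^*,r+r'\rangle\le Ks^2n.$$

*Step 3: a random walk.* Let $z=x-x^*$. Start a walk at column $t$ with mass $\sum_i(z_{it})_+\le K$. Move to row $i$ with probability proportional to $(z_{it})_+$, and then to column $t'$ with probability proportional to $(z_{it'})_-$. Since $z$ is doubly centered, this double step preserves the initial measure and crosses each cell $e$ with mass $|z_e|$. Along it,
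$$s(Z_{it}-Z_{it'})=u_t-u_{t'}+(r'-r)_{it}-(r'-r)_{it'}.$$

Sum over $k$ double steps. A given cell always enters the left side with the same sign. By Khintchine's inequality, the expected absolute value of that side, given the path, is at least $s\sqrt k/K$. The terms in $u$ telescope. Integrating over paths gives
$$s\sqrt k\;\mathbb E\|z\|_1\le Kn\,(J^{-1/2}+ks^2).$$
The choice $k=\lceil J^{-1/2}s^{-2}\rceil$ yields $\mathbb E\|z\|_1\le KJ^{-1/4}n$, and $J$ is arbitrary. ∎

### B.2 The expansion

**Theorem B.5.** Under Assumption 4.1, the statements about $V_{NT}$ and $H_{NT}$ in Theorem 4.2 hold. For each $h$,
$$Q(h)=-h'\mathcal S-\tfrac12H_{NT}\,h'Wh+o_P(1),\qquad\mathcal S=n^{-1/2}\sum_{i,t}x^*_{it}\tilde X_{it},$$
and $\mathcal S/\sqrt{V_{NT}}\to_d\mathcal N(0,W)$.

*Proof.* Fix $h\neq0$ and take $A=\tilde Xh$, so that $\tau^2\to h'Wh$.

*Step 1: a smoothed plan.* Let $\lambda=n^{-1/10}$, and let $x^\lambda(y)$ minimize $\langle y,x\rangle+\lambda\|x\|^2/2$ over $\Pi$. This is the projection of $-y/\lambda$ on $\Pi$. It is $\lambda^{-1}$-Lipschitz and depends only on $\tilde y$. Its derivative is $-P(y)/\lambda$ almost everywhere, where $P(y)$ projects on the doubly centered arrays supported on the support of $x^\lambda(y)$. We omit the argument when it is $\xi$.

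The plan $x^\lambda$ is optimal for the linear costs $\xi+\lambda x^\lambda$. By Lemma B.1, on $\mathcal E$ it is supported on $\{\xi_e<\ell\}$ and equals $x^\lambda(\xi\wedge\ell)$. In the moment bounds below, $\mathcal E^c$ contributes $o(1)$, because the quantities involved are of low polynomial order.

Since $\langle\xi,x^\lambda-x^*\rangle\le K\lambda n$, Lemma B.4 gives
$$\mathbb E\|x^\lambda-x^*\|^2\le K\,\mathbb E\|x^\lambda-x^*\|_1=o(n).\tag{B.5}$$

*Step 2: the score.* By (A.2), $\operatorname{Var}\|x^\lambda\|^2\le K\ell^2n/\lambda^2$. With (B.5), this gives $\|x^*\|^2/n=V_{NT}+o_P(1)$. The vertex $x^*$ has fewer than $N+T$ positive entries, and they sum to $n$. Hence $n/K\le\|x^*\|^2\le Kn$. If $N=T$, then $x^*$ is a permutation matrix and $V_{NT}=1$. Lemma B.2(iii) and the Cramér–Wold device give the limit of $\mathcal S$.

*Step 3: the constant $H_{NT}$.* Let $g_\lambda(u)=\mathbb E[x^\lambda_{11}\mid\xi_{11}=u]$, and define $g_0$ from $x^*$ in the same way. Both functions are nonincreasing, since each plan is the gradient of a concave function.

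The other costs in row 1 all exceed $u$ with probability at least $\exp(-Ku)$. Subtracting $u$ from that row does not change the plans. By the memoryless property, both functions therefore satisfy
$$\exp(-Ku)\,g(0)\le g(u)\le g(0)\le K.\tag{B.6}$$
By (B.5), $\int_0^1|g_\lambda-g_0|\to0$. Hence $g_\lambda(0)-H_{NT}\to0$.

The function $\exp(-u/n)g_0(u)$ is a probability density on $[0,\infty)$, with mean $b_{NT}$ and bounded by $H_{NT}$. So $H_{NT}\ge1/(2b_{NT})$, and $b_{NT}\le K$ by (R2). For $N=T$ it is the density of the cost assigned to row 1. Then (R1) and (B.6) give $H_{NT}\to1/2$.

*Step 4: the trace of $P$.* We use an exponential analogue of the second order Stein identity (see Bellec and Zhang, 2021). Let $\Psi$ be a smooth bounded vector field with bounded derivatives, and suppose $\Psi_e=0$ when $\xi_e=0$. Put $\delta\Psi=\sum_e(\partial_e\Psi_e-\Psi_e/n)$. Two integrations by parts give
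$$\mathbb E(\delta\Psi)^2=\mathbb E\sum_{e,e'}\partial_e\Psi_{e'}\,\partial_{e'}\Psi_e\le\mathbb E\sum_{e,e'}(\partial_e\Psi_{e'})^2.$$
The boundary terms vanish because $\Psi_e\,\partial_e\Psi_{e'}=0$ when $\xi_{e'}=0$.

By mollifying $x^\lambda$, the inequality extends to $\Psi_e=(1-\chi_e)x^\lambda_e$, where $\chi_e=\exp(-\xi_e/\eta)$ and $\eta=\lambda^2$. For this field,
$$\delta\Psi=G-\frac{\operatorname{tr}P}\lambda+\frac1\lambda\sum_e\chi_eP_{ee}-\frac1n\sum_e\Psi_e,\qquad G=\frac1\eta\sum_e\chi_ex^\lambda_e.$$
We bound the terms in turn.

- On $\mathcal E$, $\operatorname{tr}P\le Kn\ell$. Hence $\mathbb E(\delta\Psi)^2\le Kn(\ell\lambda^{-2}+\eta^{-2})$.
- The third term is nonnegative, with mean at most $n\eta/\lambda$. The fourth is at most one in absolute value.
- By (B.6), $\mathbb EG=n\{g_\lambda(0)+O(\eta)\}$.
- We have $|\nabla G|\le\|\chi\|/(\eta\lambda)+K\sqrt n/\eta^2$, so (A.2) gives $\operatorname{Var}G\le K\ell^2n/\eta^4$.

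Together these bounds give $\mathbb E|\operatorname{tr}P/(\lambda n)-g_\lambda(0)|\le Kn^{-1/11}$.

*Step 5: linearity of the score.* Let $\mathcal R(y)=\|P(y)A\|^2/(\lambda n)-\tau^2g_\lambda(0)$. Step 4 and Lemma B.2(iv) give $\mathbb E|\mathcal R(\xi)|\le Kn^{-1/11}$. Also $|\mathcal R|\le Kn^2$. Lemma B.3, applied to $|\mathcal R|/(Kn^2)$, gives
$$\sup_{0\le s\le1}\mathbb E|\mathcal R(\xi^s)|\le Kn^{-1/11}\exp(K\sqrt{\log n})\to0.$$
Therefore, for $s\in[0,1]$,
$$\frac{\langle A,x^\lambda(\xi^s)-x^\lambda(\xi)\rangle}{\sqrt n}=\int_0^s\frac{\|P(\xi^u)A\|^2}{\lambda n}\,du=sH_{NT}h'Wh+o_P(1).$$

By (B.5) and Lemma B.2(i), $\langle A,(x^\lambda-x^*)(\xi^s)\rangle=o_P(\sqrt n)$ at $s=0$. Lemma B.3 extends this to each fixed $s$. Hence
$$-\frac{d}{ds}C(\xi^s)=\frac{\langle A,x^*(\xi^s)\rangle}{\sqrt n}=h'\mathcal S+sH_{NT}h'Wh+o_P(1).$$
The left side is monotone in $s$, so the error is uniform on $[0,1]$. Integrating over $s$ completes the proof. ∎

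## C Proofs of Section 4

**Proof of Theorem 4.1.** By Theorem B.5 and (R5), applied along subsequences on which $H_{NT}$ converges, $\max Q=O_P(1)$. The function $C$ is $K\sqrt n$-Lipschitz, so (A.2) and Lemma B.1 give $C(\xi)/n=b_{NT}+o_P(1)$. Equation (2.2) becomes
$$\widehat\sigma=\bar U-\sigma^0b_{NT}/n+o_P(1/n).\tag{C.1}$$
Apply the central limit theorem to $\bar U$. The claims about $b$ follow from Lemmas D.1 and D.2. ∎

**Proof of Theorem 4.2.** Theorem B.5 and (R5) give $\widehat h=-(H_{NT}W)^{-1}\mathcal S+o_P(1)$. This proves the result for exponential errors.

For the other error laws, write $\xi'=nU/\sigma^0$. The squared Hellinger distance between the laws of $\xi'_e\wedge\ell$ and $\xi_e\wedge\ell$ is $O(\ell^3/n^3)$. There are $n^2$ cells, so the two truncated arrays can be coupled to agree with probability approaching one. When they agree and $\mathcal E$ holds, Lemma B.1(ii) shows that the two functions $Q$ agree on any fixed compact set, for large $n$. The same expansion therefore holds. ∎

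**Proof of Theorem 4.3.** Suppose the supremum tends to zero along a subsequence. Let $f(Y)=1\{n^{3/2}\|\check\beta\|>m\}$. Uniformly in the effects, $\mathbb Ef\to0$ when $\beta^0=0$, and $\mathbb Ef\to1$ at a given $\beta^0$ of norm $3mn^{-3/2}$.

Let $\bar f(Y)$ be the average of $f(\tilde Y+a)$ over a cube of additive arrays $a$. For fixed $N,T$, its difference from the average of $f(Y+a)$ tends to zero pointwise as the cube grows. For large enough cubes, and with the effects set to zero, $\mathbb E\bar f$ therefore has the same two limits. Since $\bar f$ depends only on $\tilde Y$, this contradicts Lemma B.3. ∎

**Proof of Theorem 4.4.** Part (i) follows from (C.1). The subpanel means of $U$ average to $\bar U$, so (C.1) also gives
$$\sqrt{NT}(\widetilde\sigma^J/\sigma^0-1)\to_d\mathcal N\Big(-\sum_\theta c_\theta\,b(\kappa\sqrt\theta),\,1\Big),\qquad c_\theta=\sum_{j:\,s_j/r_j=\theta}w_j\sqrt{r_js_j}.$$
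This proves sufficiency in (ii).

Conversely, suppose the mean vanishes for all $\kappa$. Letting $\kappa\to\infty$ and $\kappa\to0$, and using Theorem 4.1(i), we obtain $\sum c_\theta\theta^{1/2}=\sum c_\theta\theta^{-1/2}=0$. The function $g(u)=e^u+e^{-u}-b(e^u)$ therefore satisfies
$$\sum_\theta c_\theta\,g(u+\tfrac12\log\theta)=0\quad\text{for all }u.$$
It is continuous, with $0\le g(u)\le e^{-|u|}$ and $g(0)>0$. Its Fourier transform is thus nonzero near the origin. Hence $\sum c_\theta\theta^{iz/2}$ vanishes on an interval of $z$, and every $c_\theta$ is zero.

In (iii) the mean is $2\sqrt2\,b(\sqrt2)-\pi^2/2$. The empirical distribution of the times in (R3) converges to $\Lambda(y)=1-(1+y/2)e^{-y}$. By Fatou's lemma,
$$\sqrt2\,b(\sqrt2)\ge\int_0^1\frac{\Lambda^{-1}(u)}u\,du=-\int_0^\infty\log\Lambda(y)\,dy=\sum_{k\ge1}\frac1{k^2}\sum_{j=0}^k\frac{k!}{(k-j)!\,(2k)^j}.$$
Here (R3) is read in the units of the urn formula, with unit row masses and mean-one costs. In those units the optimal cost is $C(\xi)/T$, whose mean tends to $\sqrt2\,b(\sqrt2)$. The terms with $j\le1$ sum to $\pi^2/4$, which gives the claim. ∎

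## D Properties of the Bias Function

**Lemma D.1.** The limit $b(\kappa)$ exists and satisfies Theorem 4.1(i).

*Proof.* *Existence.* We use local convergence, as in Aldous (1992). For $m\ge1$ and $\gamma\in[-m,m]^T$, let
$$L^m(\gamma)=\kappa^{-1}\sum_i\min\{m,\min_t(\xi_{it}-\gamma_t)\}+\kappa\sum_t\gamma_t.$$
By (A.1), $L^m\le C(\xi)+o(n)$. Conversely, take the dual solution of Lemma B.1 and clip $\gamma$ to $[-m,m]$. The summands of $L^m$ are then at least $\alpha_i\wedge m$ and $\gamma_t\wedge m$. Hence $\mathbb E\max L^m\ge\mathbb EC(\xi)-Kn/m-o(n)$.

The function $L^m$ depends only on the weighted bipartite graph of the cells with $\xi_e<2m$. Its supergradients have squared norm at most $K\sum_t(1+\deg t)^2$, whose mean is at most $K_mn$. Run $k$ steps of projected supergradient ascent from zero, with step size $k^{-1/2}$. By the usual telescoping bound, the average value of $L^m$ over the iterates is within $K_mn/\sqrt k$ of the maximum in expectation.

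Each summand of this average is a bounded function of the neighborhood of radius $2k+1$ of a row or column. The function does not depend on $N,T$. These neighborhoods converge in total variation to those of a two-type Poisson branching tree whose law depends only on $\kappa$ and $m$. So $b_{NT}$ is within $K/m+K_m/\sqrt k+o(1)$ of a number that depends only on $(\kappa,m,k)$. Let $k\to\infty$ and then $m\to\infty$.

*Properties.* Symmetry is clear, and $b(1)=\pi^2/6$ by (R1). Taking $\gamma=0$ in (A.1) gives $b_{NT}\ge n/T$. Applying (R2) to the uniform plan gives $b_{NT}\le(N+T-1)/n$.

The number $b_{NT}/n$ is the expected optimal cost with unit total mass and mean-one costs. It is nonincreasing in $N$, because the average of the optimal plans that omit one row is feasible. It is likewise nonincreasing in $T$. Hence $b(\kappa)/\kappa$ is nonincreasing and $\kappa b(\kappa)$ is nondecreasing, so $b$ is locally Lipschitz. ∎

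**Lemma D.2.** Let $F(\rho)=\sqrt\rho\,b(\sqrt\rho)$. For every rational $\rho>0$,
$$\liminf_{\epsilon\downarrow0}\frac{F(\rho+\epsilon)+F(\rho-\epsilon)-2F(\rho)}\epsilon>0.$$

*Proof.* Write $\rho=p/q$ in lowest terms. Let $T\to\infty$ through multiples of $q$, and put $N=\rho T$ and $j=\lfloor\epsilon T\rfloor$. In this proof the costs $\xi_{it}$, $i\ge1$, have mean $T$, and the constants $K,c$ depend only on $\rho$. Define
$$\alpha_i(\gamma)=\min_t(\xi_{it}-\gamma_t),\qquad L_k(\gamma)=\sum_{i\le k}\alpha_i(\gamma)+\rho\sum_t\gamma_t,$$
$$M_k=\max_\gamma\Big\{L_k(\gamma)+\frac{k-N}T\sum_t\gamma_t\Big\}.$$
Rescaling (A.1) shows that $\mathbb EM_N/T\to F(\rho)$ and $\mathbb EM_{N\pm j}/T\to F(\rho\pm\epsilon)$. By Lemma B.1, $L_N$ has a maximizer $\gamma^*$ with $\mathbb E\|\gamma^*\|^2\le KT$.

Fix $\nu>0$, $J\ge1$ and $\epsilon\le\min(\nu,\rho)/4$, and put $\mu=J\epsilon$. Define
$$\gamma^\circ=\arg\max_\gamma\Big\{L_{N-j}(\gamma)-\frac\nu2\|\gamma\|^2\Big\},\qquad\Phi_k=\max_\gamma\Big\{L_k(\gamma)-\frac\mu2\|\gamma-\gamma^\circ\|^2\Big\}.$$
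Let $\gamma^-,\gamma^\bullet,\gamma^+$ attain $\Phi_{N-j},\Phi_N,\Phi_{N+j}$. The first order condition for a common shift of all $\gamma_t$ gives
$$\sum_t(\gamma^\bullet_t-\gamma^\circ_t)=0,\qquad\sum_t(\gamma^\pm_t-\gamma^\circ_t)=\mp j/\mu.\tag{D.1}$$

*Step 1: the penalty costs little at $k=N$.* Let $\gamma_\nu$ maximize $L_N-\nu\|\gamma\|^2/2$, with value $M^\nu$. Then $\|\gamma_\nu\|\le\|\gamma^*\|$, and the coordinates of $\gamma_\nu$ sum to zero.

The function $d_T(\nu)=\mathbb E(M_N-M^\nu)/(\nu T)$ lies in $[0,K]$. It is nonincreasing because $M^\nu$ is convex in $\nu$. By Helly's theorem we may pass to a subsequence, not depending on $(\nu,J,\epsilon)$, on which $d_T\to d$ pointwise.

For $0<\nu'<\nu$, strong concavity gives
$$\tfrac\nu2\|\gamma_{\nu'}-\gamma_\nu\|^2\le M^\nu-M^{\nu'}+\tfrac{\nu-\nu'}2\|\gamma_{\nu'}\|^2.$$
Also $\nu'\|\gamma_{\nu'}\|^2/2\le M_N-M^{\nu'}$. Hence
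$$\mathbb E\|\gamma_{\nu'}-\gamma_\nu\|^2\le2T\{d_T(\nu')-d_T(\nu)\}.\tag{D.2}$$

Strong concavity also gives
$$\nu\|\gamma_\nu-\gamma^\circ\|^2\le\sum_{N-j<i\le N}\{\alpha_i(\gamma_\nu)-\alpha_i(\gamma^\circ)\}.$$
By exchangeability, $\mathbb E\alpha_i(\gamma_\nu)\le\mathbb EM_N/N\le K$. The rows in the sum are independent of $\gamma^\circ$, so
$$-\mathbb E\alpha_i(\gamma^\circ)\le\mathbb E\sum_t(\gamma^\circ_t-\xi_{it})_+\le\frac{\mathbb E\|\gamma^\circ\|^2}{2T}\le K+\frac{\mathbb E\|\gamma_\nu-\gamma^\circ\|^2}T.$$
These moments are finite, because the first order conditions bound the maximizers for fixed $T$. Rearranging gives
$$\mathbb E\|\gamma_\nu-\gamma^\circ\|^2\le K\epsilon T/\nu.\tag{D.3}$$

Evaluate the objective of $\Phi_N$ at $\gamma_{\nu'}$, and use $\mathbb EL_N(\gamma_{\nu'})\ge\mathbb EM_N-K\nu'T$. Letting $T\to\infty$ and then $\nu'\to0$ in (D.2) and (D.3), we obtain
$$\liminf\mathbb E\Phi_N/T\ge F(\rho)-\mu\omega,\qquad\omega=K\{d(0+)-d(\nu)+\epsilon/\nu\}.\tag{D.4}$$

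*Step 2: convexity in the number of rows.* We use the lattice argument of Topkis (1978). Let $G(\gamma)=L_{N-j}(\gamma)-\mu\|\gamma-\gamma^\circ\|^2/2$. The value $\alpha_i(\gamma\vee\gamma')$ is the smaller of $\alpha_i(\gamma)$ and $\alpha_i(\gamma')$, while $\alpha_i(\gamma\wedge\gamma')$ is at least the larger. Hence
$$G(\gamma\wedge\gamma')+G(\gamma\vee\gamma')\ge G(\gamma)+G(\gamma').$$

Let $\Sigma_1$ and $\Sigma_2$ be the sums of $\alpha_i$ over the next two blocks of $j$ rows. Both are nonincreasing in $\gamma$. Evaluating at the coordinatewise minimum and maximum of the maximizers of $G+\Sigma_1$ and $G+\Sigma_2$ gives
$$\max(G+\Sigma_1+\Sigma_2)+\max G\ge\max(G+\Sigma_1)+\max(G+\Sigma_2).$$
The two blocks are identically distributed and independent of $G$. Therefore
$$\mathbb E\Phi_{N+j}+\mathbb E\Phi_{N-j}\ge2\,\mathbb E\Phi_N.\tag{D.5}$$

We also need a moment bound. The same argument with $\Sigma_2=0$, together with uniqueness of the maximizers, shows that $\gamma^-\ge\gamma^\bullet$. By (D.1), $\|\gamma^--\gamma^\bullet\|_1=j/\mu\le T$. Moreover, $\|\gamma^\bullet-\gamma^\circ\|\le\|\gamma^*-\gamma^\circ\|$. With (D.3), this gives $\mathbb E(\|\gamma^\circ\|_1+\|\gamma^-\|_1)\le KT$.

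For any $\gamma$, at least half of the columns have $\gamma_t\ge-2\|\gamma\|_1/T$. So
$$\sum_{i\le N-j}\alpha_i(\gamma)_+\le K\|\gamma\|_1+\max_{|S|\ge T/2}\sum_{i\le N-j}\min_{t\in S}\xi_{it}.$$
For fixed $S$, the last sum consists of independent exponentials with mean at most two. A Chernoff bound over the $2^T$ sets shows that the maximum has mean at most $KT$. Thus
$$\mathbb E\Big[\|\gamma\|_1+\sum_{i\le N-j}\alpha_i(\gamma)_+\Big]\le KT\qquad\text{for }\gamma\in\{\gamma^\circ,\gamma^-\}.\tag{D.6}$$

*Step 3: isolated groups.* Consider a set $R$ of $p$ among the first $N-j$ rows, and a set $S$ of $q$ columns. Fix a vertex $x^0$ of the polytope of plans on $R\times S$ with row sums $1$ and column sums $\rho$. Since $p$ and $q$ are coprime, its support is a spanning tree, and its positive entries are at least $1/q$.

Call a cell *external* if it lies in a row of $R$ or a column of $S$ but not in this tree. The *isolated problem* sets all external costs to $+\infty$. In that problem, the programs for $\gamma^\circ$ and $\gamma^-$ separate into a tree part and a remainder. The remainder is a problem of the same form with $T-q$ columns, up to a rescaling of costs by $1+o(1)$. It therefore satisfies (D.6).

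Suppose all tree costs are at most one. The tree part $L^{\rm tr}$ of $L_{N-j}$ is invariant to common shifts, so both solutions sum to zero on $S$. They also satisfy $L^{\rm tr}(\gamma^-)\ge L^{\rm tr}(\gamma^\circ)\ge L^{\rm tr}(0)\ge0$. With $r_{it}=\xi_{it}-\gamma_t-\alpha_i(\gamma)\ge0$ on the tree,
$$L^{\rm tr}(\gamma)=\sum x^0_{it}(\xi_{it}-r_{it})\le p-\max r_{it}/q.$$
Hence $r_{it}\le pq$ at both solutions. The tree is connected, so their $\gamma_t$ and $\alpha_i$ are bounded by $K$ on $S$ and $R$.

Call $(R,S)$ *good* if its tree costs are at most one and every external cost exceeds
$$\theta_{it}=1+\sum_{\gamma\in\{\gamma^\circ,\gamma^-\}}(\alpha_i(\gamma)+\gamma_t)_+,$$
where $\theta_{it}$ is computed in the isolated problem. These thresholds are independent of the external costs. Given tree costs at most one, their sum has mean at most $KT$, by (D.6). Jensen's inequality gives
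$$\Pr\{(R,S)\text{ is good}\}\ge\{1-\exp(-1/T)\}^{p+q-1}\exp(-K).$$

Good pairs are connected components of the graph of costs at most one on the first $N-j$ rows, so they are disjoint. There are at least $T^{p+q}/K$ candidate pairs. The set $\Gamma$ of columns in good pairs therefore has $\mathbb E|\Gamma|\ge cT$, where $c>0$ does not depend on $(\nu,J,\epsilon)$.

For a good pair, the original objective for $\gamma^\circ$ is at most the isolated objective, with equality at the isolated maximizer. The two maximizers thus coincide. The same argument then applies to $\gamma^-$. It follows that each of the $\rho|\Gamma|$ rows in good pairs satisfies $\xi_{it}-\gamma^-_t\ge\alpha_i(\gamma^-)+1$ for all $t\notin\Gamma$.

Now lower $\gamma^-$ by one on $\Gamma$. This raises $\alpha_i$ by one in each of those rows and lowers no other $\alpha_i$. Hence
$$L_{N-j}(\gamma^--1_\Gamma)\ge L_{N-j}(\gamma^-).\tag{D.7}$$

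*Step 4: conclusion.* Evaluate the objective of $M_{N+j}$ at $\gamma^+$, and that of $M_{N-j}$ at $\gamma^--1_\Gamma$. By (D.1) and (D.7),
$$M_{N+j}+M_{N-j}\ge\Phi_{N+j}+\Phi_{N-j}-\frac{2j^2}{\mu T}+\frac jT|\Gamma|.$$
Take expectations, divide by $T$, and use (D.4) and (D.5):
$$F(\rho+\epsilon)+F(\rho-\epsilon)-2F(\rho)\ge\epsilon\,(c-2/J-2J\omega).$$
Choose $J$ with $2/J\le c/4$. Then choose $\nu$ so small that $2J\omega\le c/4$ for all sufficiently small $\epsilon$. The right side is at least $c\epsilon/2$. ∎
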